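# Sharp last-iterate bounds for the parallel subgradient method over fixed point sets of firmly nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka's parallel subgradient method minimizes a sum of nonsmooth convex functions over the common fixed points of firmly nonexpansive mappings in a Hilbert space. Its original guarantees concern lower limits and subsequences. We determine its worst-case fixed point residuals at every iteration, up to factors that depend only on the relaxation parameter. Suppose that the iterates stay within distance $R$ of a feasible point, the subgradients have norm at most $G$, and the step sizes are $\lambda_n=\lambda(n+1)^{-a}$ with $0\le a\le1$ and $G\lambda\le R$. With no restriction on the dimension, the worst-case squared residual of the mean of the mappings has order
$$R^2/n+G^2\lambda_n^2\log\big(2\min\{\sqrt n,\,R/(G\lambda_n)\}\big).$$
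The worst-case mean of the individual squared residuals has order $R^2/\sqrt n+GR\lambda_n$. Hence Iiduka's $O(\lambda)$ feasibility estimate for a constant step size also holds for the upper limit. His estimate of the objective does not: for every small $\lambda$, there is an example in $\mathbb R^4$ whose objective gap exceeds a positive constant independent of $\lambda$ on at least a quarter of the iterations, in the long run. For a constant step size and Lipschitz objectives, neither the logarithm nor this failure occurs in the limit if proximal steps replace the subgradient steps.

**Keywords:** firmly nonexpansive mapping; fixed point; last iterate; lower bound; parallel algorithm; subgradient

## 1 Introduction

Many convex sets that are hard to project onto are fixed point sets of easily computed mappings. Iiduka [1] considered a network in which each participant $i$ holds a firmly nonexpansive mapping $T^{(i)}$ and a nonsmooth convex function $f^{(i)}$. He proposed a parallel method for minimizing $f=\sum_i f^{(i)}$ over the common fixed points, whose distinguishing feature is that it uses subgradients in place of proximity operators. For bounded iterates and a constant step size $\lambda$, he proved ([1], Theorem 3.1)
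$$\liminf_{n\to\infty}\|x_n-T^{(i)}(x_n)\|^2=O(\lambda),\qquad \liminf_{n\to\infty}f(x_n)\le f^\star+O(\lambda).\tag{1}$$
For diminishing step sizes he obtained a subsequence that converges weakly to a solution. The approach was extended to quasi-nonexpansive mappings in [2].

This paper asks how far (1) can be improved. The estimates in (1) concern unspecified iterations, so they do not describe the point that the network holds at a given time.

Several lines of work bound the current iterate of related methods. The squared residual of the Krasnosel'skiĭ–Mann iteration is $O(1/n)$ [3, 4], and there are versions with deterministic errors [5, 6] and random perturbations [7, 8]. A subgradient step can be treated as a deterministic error, but no argument based only on its size gives a squared residual of smaller order than $\lambda$ (see Section 3.1). Boţ, Chenchene, Csetnek and Hulett [9] obtain last-iterate residual rates for an accelerated method for hierarchical variational inequalities. They assume a geometric summability condition and treat nonsmooth terms through resolvents. For the projected subgradient method, the last iterate loses a logarithmic factor in the objective gap [10–13]. The iterates of that method are feasible, so the question of residuals does not arise. We know of no earlier sharp last-iterate residual bound for the method of [1].

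Our analysis builds on three known ideas. Comparing all pairs of iterates goes back at least to [3, 4]. Slow planar rotations and their direct sums are standard hard instances [14, 15]. Prescribing a mapping along a trajectory and then extending it is the basis of performance estimation for operators [16]. We add a recursion between the mean velocities over windows of lengths $k$ and $2k$, and a construction in which oscillating subgradients sustain rotations in other coordinates.

The paper makes three contributions. The first two assume bounded iterates and subgradients, and step sizes that are constant or decrease no faster than $1/(n+1)$ (Assumptions 3.1 and 3.2).

The first is a pair of residual bounds valid at every iteration (Theorem 3.1). For a constant step size, they replace the lower limit in the first half of (1) by an upper limit. For the mean of the mappings, they also improve $O(\lambda)$ to $O(\lambda^2\log(1/\lambda))$.

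The second is that every term of these bounds, including the logarithm, is necessary when the dimension is unrestricted (Theorem 3.2).

The third is that the second half of (1) has no analogue for the upper limit, even in $\mathbb R^4$ and even if $O(\lambda)$ is replaced by an arbitrary prescribed function tending to zero (Theorem 4.1).

Section 2 collects the tools and states the problem. Section 3 proves the residual bounds and their sharpness. Section 4 gives the examples for the objective function, and Section 5 concludes.

## 2 Mathematical preliminaries

### 2.1 Firm nonexpansivity and subdifferentiability

Throughout, $H$ is a real Hilbert space and $\mathbb N=\{0,1,\dots\}$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle p,q\rangle=\operatorname{Re}(\bar pq)$. A mapping $T$ is *firmly nonexpansive* if
$$\langle T(x)-T(y),\,(x-y)-(T(x)-T(y))\rangle\ge0\qquad(x,y\in H).$$
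Such mappings are nonexpansive and form a convex set. They include metric projections, proximity operators, and $(\mathrm{Id}+N)/2$ for every nonexpansive $N$. The subdifferential of a convex function is monotone. These facts can be found in [17].

**Proposition 2.1**

(i) ([18]) *Let $\Gamma\subset H\times H$ be nonempty, and suppose that $\langle y-y',(z-z')-(y-y')\rangle\ge0$ for all $(z,y),(z',y')\in\Gamma$. Then there is a firmly nonexpansive $T:H\to H$ with $T(z)=y$ for all $(z,y)\in\Gamma$, whose range lies in the closed convex hull of these points $y$.*

(ii) ([19]) *Let $N:H\to H$ be nonexpansive, $\alpha\in(0,1)$, and $x_{n+1}=\alpha x_n+(1-\alpha)N(x_n)$. If $(x_n)$ is bounded, then $x_{n+1}-x_n\to0$.*

The next proposition follows by direct computation.

**Proposition 2.2** *Let $s,\alpha\in(0,1)$, $\beta:=1-\alpha$, $t:=1-s^2+\mathrm i s\sqrt{1-s^2}$, and $\mu:=\alpha+\beta t$. Then $\langle tp,p-tp\rangle=0$ for all $p\in\mathbb C$, so multiplication by $t$ is firmly nonexpansive. Moreover,*
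$$|t|^2=1-s^2,\quad|1-t|=s,\quad|1-2t|=1,\quad 1-s^2\le|\mu|^2=1-\beta(2-\beta)s^2<1.$$

### 2.2 Notation, assumptions, and main problem

The network has an operator (user $0$) and $I\ge1$ further users. Put $\bar{\mathcal I}:=\{0,\dots,I\}$ and
$$X:=\bigcap_{i\in\bar{\mathcal I}}\operatorname{Fix}(T^{(i)}),\qquad f:=\sum_{i\in\bar{\mathcal I}}f^{(i)},\qquad f^\star:=\inf_Xf,\qquad\bar T:=\frac1{I+1}\sum_{i\in\bar{\mathcal I}}T^{(i)}.$$

**Problem 2.1** Minimize $f$ over $X$, where

- (A1) each $T^{(i)}:H\to H$ is firmly nonexpansive;
- (A2) each $f^{(i)}:H\to\mathbb R$ is continuous and convex;
- (A3) the minimum is attained.

We measure the feasibility of an iterate $x_n$ by
$$A_n:=\|x_n-\bar T(x_n)\|^2,\qquad B_n:=\frac1{I+1}\sum_{i\in\bar{\mathcal I}}\|x_n-T^{(i)}(x_n)\|^2.$$
Each vanishes exactly when $x_n\in X$, and they coincide when all users have the same mapping. Up to normalization, $B_n$ is the quantity reported in the experiments of [1].

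## 3 Last-iterate residuals of the parallel subgradient algorithm

The following is the algorithm of [1].

**Algorithm 3.1**

Step 0. Fix $\alpha\in(0,1)$, step sizes $\lambda_n>0$, and $x_0\in H$. Set $n:=0$.

Step 1. Each user $i\in\bar{\mathcal I}$ selects $g_n^{(i)}\in\partial f^{(i)}(x_n)$ and computes
$$x_n^{(i)}:=\alpha x_n+(1-\alpha)T^{(i)}\big(x_n-\lambda_ng_n^{(i)}\big).$$

Step 2. The operator sets $x_{n+1}:=\frac1{I+1}\sum_ix_n^{(i)}$. Increase $n$ by one and return to Step 1.

Fix $R,G>0$. Our results use two assumptions.

**Assumption 3.1** There is $\bar x\in X$ such that $\|x_n-\bar x\|\le R$ and $\|g_n^{(i)}\|\le G$ for all $n$ and $i$.

**Assumption 3.2** The sequence $(\lambda_n)$ is nonincreasing, $((n+1)\lambda_n)$ is nondecreasing, and $G\lambda_0\le R$.

Assumption 3.2 covers $\lambda_n=\lambda(n+1)^{-a}$ for $a\in[0,1]$, and its last condition can be met by enlarging $R$. For given $\alpha,I,R,G$ and $(\lambda_n)$, a *run* consists of a Hilbert space, an instance of Problem 2.1, and an execution of Algorithm 3.1 satisfying Assumption 3.1. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$. We write
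$$\beta:=1-\alpha,\qquad\kappa:=\alpha/16,\qquad\varepsilon_n:=G\lambda_n,\qquad K_n:=\min\{\sqrt n,\,R/\varepsilon_n\}.$$

Let $r_n^{(i)}:=T^{(i)}(x_n-\lambda_ng_n^{(i)})-x_n$, let $r_n$ be the mean of these vectors, and put $\mathbf r_n:=(r_n^{(i)})_i$. On $H^{I+1}$ we use the norm $|\mathbf r|^2:=\frac1{I+1}\sum_i\|r^{(i)}\|^2$. The definition of the algorithm and nonexpansivity give
$$x_{n+1}-x_n=\beta r_n,\qquad\big|\sqrt{A_n}-\|r_n\|\big|\le\varepsilon_n,\qquad\sqrt{B_n}\le|\mathbf r_n|+\varepsilon_n.\tag{2}$$

The upper bounds rest on the following lemma. For a constant step size, the error in its first inequality is quadratic in $\lambda$.

**Lemma 3.1** *Under Assumption 3.2, every run satisfies, for $m<l$,*
$$|\mathbf r_m-\mathbf r_l|^2\le\frac2\beta\big(\|x_m-x_l\|^2-\|x_{m+1}-x_{l+1}\|^2\big)+16\varepsilon_m^2+8R(\varepsilon_m-\varepsilon_l),\tag{3}$$
$$|\mathbf r_m|^2\le\frac2\beta\big(\|x_m-\bar x\|^2-\|x_{m+1}-\bar x\|^2\big)+8R\varepsilon_m.\tag{4}$$

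*Proof* Fix $i$, and put $d:=x_m-x_l$, $s:=r_m^{(i)}-r_l^{(i)}$, and $h:=\lambda_mg_m^{(i)}-\lambda_lg_l^{(i)}$. By (A1), $\langle d+s,s+h\rangle\le0$. Since $-\langle s,h\rangle\le\|s\|^2/4+\|h\|^2$ and $\beta^2\le\beta$, we obtain
$$\|d+\beta s\|^2\le\|d\|^2-\frac\beta2\|s\|^2+2\beta\big(\|h\|^2-\langle d,h\rangle\big).\tag{5}$$
Here $\|h\|\le2\varepsilon_m$. The monotonicity of $\partial f^{(i)}$ gives
$$\langle d,h\rangle\ge(\lambda_m-\lambda_l)\langle d,g_m^{(i)}\rangle\ge-2R(\varepsilon_m-\varepsilon_l).$$
Averaging (5) over $i$ and using the convexity of $\|\cdot\|^2$ proves (3).

Because $T^{(i)}(\bar x)=\bar x$, inequality (5) also holds with $d:=x_m-\bar x$, $s:=r_m^{(i)}$, and $h:=\lambda_mg_m^{(i)}$. In this case $\|h\|^2-\langle d,h\rangle\le2R\varepsilon_m$, and (4) follows in the same way. ∎

The lower bounds rest on a partial converse: a motion that violates firm nonexpansivity by a small multiple of $\lambda^2$ can be one component of an exact trajectory. Below, indices $m,l$ range over $\mathbb N\cup\{\infty\}$. Every sequence takes the value $0$ at $\infty$, and $\infty+1=\infty$. We write $\Delta v:=v_m-v_l$ and $\Delta v^+:=v_{m+1}-v_{l+1}$.

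**Lemma 3.2** *Let $E,F$ be Hilbert spaces, $\omega\in E$, and $\gamma>0$. Let $(p_m)\subset E$ and $(v_m)\subset F$ with $\|v_m\|=\gamma\lambda_m$. For $m\in\mathbb N$, put $z_m:=p_m-\lambda_m\omega$ and $y_m:=(p_{m+1}-\alpha p_m)/\beta$. Suppose that, for all $m,l\in\mathbb N\cup\{\infty\}$,*
$$\|\Delta v^+\|\le\|\Delta v\|,\qquad\langle\Delta v^+,\Delta v\rangle\le0,\tag{6}$$
$$\langle\Delta y,\Delta z-\Delta y\rangle\ge-4\kappa^2\|\Delta v\|^2.\tag{7}$$
*Then there is a firmly nonexpansive $T$ on $E\times F$ with $T(0)=0$ such that $x_m:=(p_m,\beta\kappa v_m)$ is generated by Algorithm 3.1 with $T^{(i)}=T$ and $f^{(i)}(p,w)=\langle\omega,p\rangle+\gamma\|w\|$ for all $i$.*

*Proof* The only subgradient of $f^{(i)}$ at $x_m$ is $(\omega,v_m/\lambda_m)$. We therefore need $T(Z_m)=Y_m$ for all $m\in\mathbb N\cup\{\infty\}$, where
$$Z_m:=\big(z_m,\,-(1-\beta\kappa)v_m\big),\qquad Y_m:=\big(y_m,\,\kappa(v_{m+1}-\alpha v_m)\big).\tag{8}$$
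By (6), the contribution of $F$ to $\langle\Delta Y,\Delta Z-\Delta Y\rangle$ is at least
$$\big(\kappa\alpha(1-\beta\kappa)-4\kappa^2\big)\|\Delta v\|^2\ge4\kappa^2\|\Delta v\|^2,$$
since $\alpha=16\kappa$ and $\beta\kappa\le1/2$. Adding (7) gives $\langle\Delta Y,\Delta Z-\Delta Y\rangle\ge0$. Proposition 2.1(i) now provides $T$. ∎

### 3.1 Upper bounds

**Theorem 3.1** *Under Assumption 3.2, every run satisfies, for all $n\ge1$,*
$$A_n\le C\Big(\frac{R^2}n+G^2\lambda_n^2\log(2K_n)\Big),\qquad B_n\le C\Big(\frac{R^2}{\sqrt n}+GR\lambda_n\Big).\tag{9}$$

We compare this with the analysis of inexact iterations [5, 6], which uses only the norms of the errors. Let $\varepsilon:=G\lambda\le R$, take $s^2:=\varepsilon/(4R)$ in Proposition 2.2, and consider
$$x_{n+1}=\alpha x_n+\beta t(x_n+e_n),\qquad|x_0|=R.$$
Errors of modulus $(1-|\mu|)R/(\beta|t|)\le\varepsilon$ can keep $|x_n|=R$ forever. The squared residual then equals $R\varepsilon/4$. Thus arbitrary errors allow order $\lambda$, whereas Theorem 3.1 gives $\limsup_nA_n=O(\lambda^2\log(1/\lambda))$ for subgradient steps of the same size.

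*Proof* Fix $n\ge1$ and put
$$J:=\lfloor\log_2K_n\rfloor,\qquad K:=2^J,\qquad k_j:=2^{-j}K\quad(0\le j\le J),\qquad\eta:=R^2/K^2.$$
Then $K^2\le n$ and $\varepsilon_n^2\le\eta\le4\max\{R^2/n,\varepsilon_n^2\}$.

Let $\mathbf r_{m,k}$ and $r_{m,k}$ be the means of $\mathbf r_l$ and $r_l$ over $m\le l<m+k$. Define
$$V_k(m):=\|r_{m,k}\|^2=\frac{\|x_{m+k}-x_m\|^2}{\beta^2k^2}\le\frac{4R^2}{\beta^2k^2}.\tag{10}$$

Let $m\ge n/9$ and $k=k_j$. Assumption 3.2 gives $\varepsilon_m\le9\varepsilon_n$ and
$$\varepsilon_m-\varepsilon_{m+k}\le\frac{k\,\varepsilon_m}{m+k+1}\le\frac{81k\,\varepsilon_n}n.$$
Also $R^2k^2/n^2\le4^{-j}\eta$. Hence the last two terms of (3), with $l=m+k$, have sum at most
$$\delta_j:=1620\,(\varepsilon_n^2+4^{-j}\eta).$$
Average (3) over the pairs $(m,m+k),\dots,(m+k-1,m+2k-1)$. The distances telescope, and convexity yields
$$|\mathbf r_{m+k,k}-\mathbf r_{m,k}|^2\le2\beta k\big(V_k(m)-V_k(m+k)\big)+\delta_j.\tag{11}$$

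Since $r_{m,2k}=(r_{m,k}+r_{m+k,k})/2$, the parallelogram law and (11) give
$$V_k(m)+V_k(m+k)\le2V_{2k}(m)+\beta k\big(V_k(m)-V_k(m+k)\big)+\frac{\delta_j}2.$$
Inequality (11) also gives $V_k(m+k)-V_k(m)\le\delta_j/(2\beta k)$. Adding these two inequalities and rearranging, we obtain
$$V_k(m+k)\le q_kV_k(m)+(1-q_k)\Big(V_{2k}(m)+\frac{\delta_j}{2\beta}\Big),\qquad q_k:=\frac{\beta k}{\beta k+2}.\tag{12}$$
The right side is a convex combination, so halving the window costs only an additive error. Note that $q_k^k\le(1+2/k)^{-k}\le1/3$.

For $0\le j\le J$, put
$$m_j:=n-\sum_{l=j+1}^J2lk_l^2,\qquad U_j:=\sup_{m\ge m_j}V_{k_j}(m).$$
Because $\sum_{l\ge1}2l4^{-l}=8/9$, we have $n/9\le m_j\le n$. Let $j\ge1$ and $m\ge m_j$. Apply (12) with $k=k_j$ a total of $2jk_j$ times, starting at $m-2jk_j^2\ge m_{j-1}$. Bounding the starting value by (10) gives
$$U_j\le U_{j-1}+\frac{4\eta}{\beta^2}\Big(\frac49\Big)^j+\frac{\delta_j}{2\beta}.$$
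Since $U_0\le4\eta/\beta^2$, summation yields
$$U_j\le C(\eta+j\varepsilon_n^2)\qquad(0\le j\le J).\tag{13}$$
As $\|r_n\|^2\le U_J$, the bound on $A_n$ follows from (2) and (13).

To bound $B_n$, note that $\mathbf r_{n,k}-\mathbf r_{n,2k}=(\mathbf r_{n,k}-\mathbf r_{n+k,k})/2$. By (11), (13), and $\varepsilon_n^2\le\eta$,
$$|\mathbf r_{n,k_j}-\mathbf r_{n,k_{j-1}}|^2\le C(1+j)k_j\eta=C(1+j)2^{-j}\frac{R^2}K\qquad(1\le j\le J).$$
Taking square roots and summing gives $|\mathbf r_n-\mathbf r_{n,K}|\le CR/\sqrt K$. Averaging (4) over $n\le m<n+K$ gives
$$|\mathbf r_{n,K}|^2\le\frac{2R^2}{\beta K}+8R\varepsilon_n\le\frac{CR^2}K.$$
Therefore $|\mathbf r_n|^2\le CR^2/K\le2C\max\{R^2/\sqrt n,R\varepsilon_n\}$. The bound on $B_n$ follows from (2) and $\varepsilon_n\le R$. ∎

### 3.2 Lower bounds

**Theorem 3.2** *Let $I\ge1$ and let Assumption 3.2 hold. There are $c>0$ and $K_*\ge2$, depending only on $\alpha$, with the following properties.*

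(i) *For every $n\ge1$ and each of the two inequalities in (9), some run satisfies the reverse inequality with $c$ in place of $C$.*

(ii) *If $\sup_nK_n>K_*$, then there is a single run, in which all users have the same mapping and the same function, such that*
$$A_n\ge c\,G^2\lambda_n^2\log(2K_n)\quad\text{for infinitely many }n.$$
*For a constant step size, this run can be taken in a finite-dimensional space whose dimension depends on $\alpha$ and $R/(G\lambda)$.*

The two step-size rules of [1] are covered as follows.

**Corollary 3.1**

(i) *If $\lambda_n=\lambda\le R/G$, then, up to factors depending only on $\alpha$,*
$$\sup_{\text{runs}}\,\limsup_{n\to\infty}A_n\asymp G^2\lambda^2\log\frac{2R}{G\lambda},\qquad\sup_{\text{runs}}\,\limsup_{n\to\infty}B_n\asymp GR\lambda.$$

(ii) *If $\lambda_n=\lambda(n+1)^{-a}$ with $\lambda\le R/G$ and $0<a\le1/2$, then every run has $A_n=O(n^{-2a}\log n)$, and some run has $\limsup_n n^{2a}A_n/\log n>0$.*

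We compare Algorithm 3.1 with its proximal counterpart. Let each $f^{(i)}$ be $G$-Lipschitz and consider
$$x_{n+1}=\alpha x_n+\frac\beta{I+1}\sum_iT^{(i)}(u_n^{(i)}),\qquad u_n^{(i)}:=\operatorname{prox}_{\lambda f^{(i)}}(x_n).$$
Suppose that $(x_n)$ is bounded. Proposition 2.1(ii) gives $x_{n+1}-x_n\to0$. We have $\|u_n^{(i)}-x_n\|\le G\lambda$. For a solution $x^\star$, the standard proximal inequality and the Lipschitz condition give
$$\|u_n^{(i)}-x^\star\|^2\le\|x_n-x^\star\|^2-2\lambda\big(f^{(i)}(x_n)-f^{(i)}(x^\star)\big)+G^2\lambda^2.$$
Hence
$$\frac{2\beta\lambda}{I+1}\big(f(x_n)-f^\star\big)\le\|x_n-x^\star\|^2-\|x_{n+1}-x^\star\|^2+\beta G^2\lambda^2,$$
and the difference of squares tends to zero. The proximal iteration therefore satisfies
$$\limsup_{n\to\infty}A_n\le G^2\lambda^2,\qquad\limsup_{n\to\infty}f(x_n)\le f^\star+\frac{(I+1)G^2\lambda}2.\tag{14}$$
Thus the logarithm in Corollary 3.1(i) is a cost of using subgradients.

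*Proof of Theorem 3.2* **Step 1: the terms without a logarithm.** Fix $n\ge1$. In each example below, $\bar x=0$ is a solution.

(a) Give every user the zero function and multiplication by $t$ from Proposition 2.2, with $s^2=1/(2n)$. For $x_0=R$, this classical example gives
$$A_n=s^2|\mu|^{2n}R^2\ge R^2/(4n).$$

In (b) and (c) we use two mappings $T^+$ and $T^-$. Each is given to $\lfloor(I+1)/2\rfloor$ users, and a remaining user receives their mean. Thus $\bar T=(T^++T^-)/2$, and at least two thirds of the users hold $T^+$ or $T^-$.

(b) On $\ell^2(\mathbb N)\times\mathbb R$, let $f^{(i)}=0$ and $T^\pm:=(\mathrm{Id}+N^\pm)/2$, where
$$N^\pm(u,\tau):=\big((u_1,u_2,\dots),\pm u_0\big).$$
These linear mappings $N^\pm$ are nonexpansive. Let $b=(b_k)$ be the binomial distribution with parameters $n$ and $\beta/2$, and put $x_0:=(Rb/\|b\|,0)$. Then $x_n=(u,0)$ with
$$u_0=\sum_kb_k\frac{Rb_k}{\|b\|}=R\|b\|.$$
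By Chebyshev's inequality, $b$ has mass at least $3/4$ on a set of at most $3\sqrt n$ integers. The Cauchy–Schwarz inequality then gives $\|b\|^2\ge3/(16\sqrt n)$. The last coordinate of $x_n-T^\pm(x_n)$ is $\mp u_0/2$, so $B_n\ge R^2/(32\sqrt n)$.

(c) On $\mathbb R^2$, let $T^\pm$ be the projections onto the lines spanned by $(\cos\phi,\pm\sin\phi)$, where $\sin^2\phi=\varepsilon_n/(R+\varepsilon_n)$. Then $X=\{0\}$. Take
$$f^{(i)}(u,\tau):=G\max\{R-u,0\},\qquad x_0:=(R,0),\qquad g_m^{(i)}:=\big(-G\min\{1,\lambda_n/\lambda_m\},0\big).$$
The iterates are $x_m=(u_m,0)$, where
$$u_{m+1}=\alpha u_m+\frac{\beta R}{R+\varepsilon_n}\big(u_m+\min\{\varepsilon_m,\varepsilon_n\}\big).$$
Hence $u_m=R$ for $m\le n$, and $0\le u_m\le R$ afterwards. In particular, the chosen vectors are subgradients. We obtain
$$A_n=R^2\sin^4\phi\ge\varepsilon_n^2/4,\qquad B_n\ge\tfrac23R^2\sin^2\phi\ge R\varepsilon_n/3.$$

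Examples (b) and (c) prove (i) for $B_n$. Examples (a) and (c) prove it for $A_n$ whenever $K_n\le K_*$, where $K_*$ is chosen in Step 3.

**Step 2: exciting many rotations, one at a time.** Fix $n$ with $J:=\lfloor\log_2K_n\rfloor\ge1$. For $1\le j\le J$, take $t_j,\mu_j$ from Proposition 2.2 with $s=2^{-j}$, and put
$$W_j:=\{m\in\mathbb N:4^{j-1}<n-m\le2\cdot4^{j-1}\}.$$
These sets are pairwise disjoint and lie in $[n/2,n)$. Define complex sequences by
$$\xi_m^j:=\kappa\varepsilon_n2^{-j}\Big(\frac{\mu_j}{|\mu_j|}\Big)^{m+1}\mathbf 1_{W_j}(m),\qquad p_0^j:=0,\qquad p_{m+1}^j:=\mu_jp_m^j+\beta\xi_m^j.$$
We call $((p_m^j)_{j\le J})_{m\in\mathbb N}\subset\mathbb C^J$ the *burst at time $n$*. Solving the recursion gives
$$|p_m^j|=\beta\kappa\varepsilon_n2^{-j}\sum_{l\in W_j,\ l<m}|\mu_j|^{m-1-l}.$$
Thus the burst vanishes for $m\le n/2$ and decays geometrically after time $n$. The set $W_j$ has $4^{j-1}$ elements, and for $l\in W_j$ we have $|\mu_j|^{n-1-l}\ge(1-4^{-j})^{4^j/2}\ge1/2$. Therefore
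$$|p_m^j|\le\beta\kappa\varepsilon_n2^j/4\quad(m\in\mathbb N),\qquad|p_n^j|\ge\beta\kappa\varepsilon_n2^j/8.\tag{15}$$

The next two estimates use only the recursion and the weaker bound $|p_m^j|\le\kappa\varepsilon_n2^j$. First, since $2^J\varepsilon_n\le R$,
$$\sum_j|p_m^j|^2\le\tfrac43\kappa^2R^2\le R^2/16.\tag{16}$$
Second, $y_m^j:=(p_{m+1}^j-\alpha p_m^j)/\beta$ equals $t_jp_m^j+\xi_m^j$. For $m,l\in\mathbb N\cup\{\infty\}$, Proposition 2.2 gives
$$\begin{aligned}\langle\Delta y^j,\Delta p^j-\Delta y^j\rangle&=\langle\Delta\xi^j,(1-2t_j)\Delta p^j\rangle-|\Delta\xi^j|^2\\&\ge-4\kappa\varepsilon_n2^j\,|\Delta\xi^j|\\&\ge-4\kappa^2\big(\varepsilon_m^2\mathbf 1_{W_j}(m)+\varepsilon_l^2\mathbf 1_{W_j}(l)\big).\end{aligned}\tag{17}$$
The last line uses $\varepsilon_n\le\varepsilon_m$ for $m\in W_j$. Because the $W_j$ are disjoint, summing (17) over $j$ loses no factor of $J$.

**Step 3: assembling a run.** Put $K_*:=2^{J_*}$, where $J_*:=\lceil(32/(\beta\kappa))^2\rceil$. Let $n_1$ be any index with $K_{n_1}\ge K_*$. Choose $n_{q+1}>2n_q$ inductively, so large that the direct sum of the bursts at times $n_1,\dots,n_q$ has norm at most $R/4$ from time $n_{q+1}/2$ onward.

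Place the bursts in mutually orthogonal subspaces of a Hilbert space $E$, and let $p_m$ be their sum. By (16), $\|p_m\|\le R/2$.

Let $(e_m)$ be an orthonormal sequence in a Hilbert space $F$. Put $v_m:=\varepsilon_me_m$, $\omega:=0$, and $\gamma:=G$. For $m\ne l$,
$$\|\Delta v\|^2=\varepsilon_m^2+\varepsilon_l^2,\qquad\langle\Delta v^+,\Delta v\rangle=-\langle v_{m+1},v_l\rangle-\langle v_{l+1},v_m\rangle\le0.$$
Since $(\varepsilon_m)$ is nonincreasing, (6) holds. The sets $W_j$ of all the bursts are pairwise disjoint, so summing (17) over all coordinates gives (7).

Lemma 3.2 now produces a trajectory with $\|x_m\|\le R$ and subgradients of norm $G$. The origin is a solution, because $f\ge0=f(0)$. We therefore have a run.

Let $n=n_q$ and $J=\lfloor\log_2K_n\rfloor$. Since $(K_n)$ is nondecreasing, $J\ge J_*$. In each of the $J$ coordinates of the $q$th burst, (15) shows that $r_n$ has modulus
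$$|(t_j-1)p_n^j|=2^{-j}|p_n^j|\ge\beta\kappa\varepsilon_n/16.$$
By (2),
$$\sqrt{A_n}\ge\Big(\frac{\beta\kappa\sqrt J}{16}-1\Big)\varepsilon_n\ge\frac{\beta\kappa\sqrt J}{32}\,\varepsilon_n.\tag{18}$$
As $\log(2K_n)\le3J$, this proves the first assertion of (ii). The index $n_1$ was arbitrary subject to $K_{n_1}\ge K_*$, so (18) and example (a) also complete the proof of (i).

**Step 4: finite dimension for a constant step size.** Let $\varepsilon_m=\varepsilon$ with $R/\varepsilon>K_*$. Take one burst at a time $n\ge(R/\varepsilon)^2$. Choose an integer $P>n$ such that
$$\sum_{l\ge P}|p_l^j|\le\beta\kappa\varepsilon2^j/16\qquad(1\le j\le J).$$
Replace $p_m^j$ by $\sum_{0\le q\le m/P}p^j_{m-qP}$, and $\xi_m^j$ by $\xi^j_{m\bmod P}$. The recursion still holds. By (15), the new sequences have modulus at most $\kappa\varepsilon2^j$ at all times, and at least $\beta\kappa\varepsilon2^j/16$ at the times $n+qP$.

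Take $E=\mathbb C^J$, $F=\mathbb R^P$, and $v_m:=\varepsilon e_{m\bmod P}$. Condition (6) holds as before. If $m\equiv l\pmod P$, then $\Delta\xi^j=0$ for every $j$, so the left side of (7) vanishes. For all other pairs, (7) follows from (17) with $W_j+P\mathbb N$ in place of $W_j$. Lemma 3.2 gives a run in $\mathbb C^J\times\mathbb R^P$ that satisfies (18) at every time $n+qP$. ∎

*Proof of Corollary 3.1* The upper bounds follow from Theorem 3.1. In (i), $K_n=R/(G\lambda)$ for large $n$. Example (c) is stationary for a constant step size. It gives the lower bound for $B_n$, and also the one for $A_n$ when $R/(G\lambda)\le K_*$. Theorem 3.2(ii) covers the remaining case. In (ii), $K_n$ has order $n^a$, so Theorem 3.2(ii) applies again. ∎

## 4 Examples for the objective function

Corollary 3.1 extends the first estimate in (1) to the upper limit. The following examples show that the second cannot be extended. Let $H=\mathbb C^2=\mathbb R^4$, and give every user the $\sqrt2$-Lipschitz convex function
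$$\varphi(p,w):=\operatorname{Re}p+|w|.$$

**Theorem 4.1** *Let $\alpha\in(0,1)$ and $I\ge1$. In both statements, all users hold the same firmly nonexpansive mapping $T$, which fixes $0$ and takes values in the closed ball of radius $2$ about $0$, and the iterates stay in this ball.*

(i) *For every $\lambda\in(0,\alpha/64]$, there are $T$ and $x_0$ such that Algorithm 3.1 with constant step size $\lambda$ satisfies*
$$f(x_n)\ge f^\star+(I+1)\,\alpha/64$$
*on a set of iterations of lower density at least $1/4$.*

(ii) *Let $\psi:(0,\infty)\to(0,\infty)$ satisfy $\psi(\lambda)\to0$ as $\lambda\to0$. There are a single mapping $T$ and arbitrarily small constant step sizes $\lambda$ for which Algorithm 3.1, from an initial point depending on $\lambda$, satisfies*
$$\limsup_{n\to\infty}f(x_n)\ge f^\star+\psi(\lambda).$$

On the same problems, the proximal iteration has an upper limit of at most $f^\star+(I+1)\lambda$, by (14). For the projected subgradient method, passing to the last iterate costs only a logarithmic factor [10–13]. Theorem 4.1 shows that a subgradient step combined with a general firmly nonexpansive mapping can lose the guarantee altogether.

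*Proof* (i) Choose $\theta\in(0,\pi)$ with $2\sin(\theta/2)=\beta\lambda$. Then $\theta\le\pi/128$. Put
$$\zeta:=e^{\mathrm i\theta},\qquad\chi:=-e^{\mathrm i\theta/2},\qquad\sigma:=\frac{1-\zeta}\beta,\qquad b:=\frac\sigma\lambda-\lambda,\qquad\nu:=1-\frac\beta2.$$
We have $|\sigma|=\lambda$ and $\operatorname{Re}\sigma=\beta\lambda^2/2$. Consequently,
$$\operatorname{Re}b=-\nu\lambda,\qquad\langle1-\sigma,\sigma\rangle=-\nu\lambda^2,\qquad\bar b\sigma=\lambda(1-\sigma).\tag{19}$$

We apply Lemma 3.2 with $E=F=\mathbb C$, $\omega=\gamma=1$, and
$$p_m:=b+\kappa\zeta^m,\qquad v_m:=\lambda\chi^m.$$
Condition (6) holds because $\Delta v^+=\chi\Delta v$ and $\operatorname{Re}\chi\le0$. For $m\in\mathbb N$,
$$y_m=b+\kappa(1-\sigma)\zeta^m,\qquad z_m-y_m=-\lambda+\kappa\sigma\zeta^m.$$
Since $\zeta=\chi^2$, we have $|\zeta^m-\zeta^l|\le2|\chi^m-\chi^l|$. For finite $m$ and $l$, (19) therefore gives
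$$\langle\Delta y,\Delta z-\Delta y\rangle=-\nu\kappa^2\lambda^2|\zeta^m-\zeta^l|^2\ge-4\kappa^2|\Delta v|^2.$$
For $l=\infty$, it gives
$$\langle y_m,z_m-y_m\rangle=\nu\lambda^2+\kappa\operatorname{Re}\big[(\bar b\sigma-\lambda(1-\sigma))\zeta^m\big]-\nu\kappa^2\lambda^2=\nu(1-\kappa^2)\lambda^2>0.\tag{20}$$
Hence (7) holds, and Lemma 3.2 provides $T$.

Since $|b|\le1+\lambda$, the points $x_m$ and the points $Z_m,Y_m$ in (8) all have norm at most $2$. By Proposition 2.1(i), $T$ takes values in the ball of radius $2$. Thus $X$ is compact and contains $0$, so (A3) holds and $f^\star\le0$. Moreover,
$$\varphi(x_m)\ge\kappa\cos(m\theta)-\lambda\ge\alpha/64\qquad\text{whenever }\cos(m\theta)\ge1/2.$$
Each full turn of the angle $m\theta$ takes at most $2\pi/\theta+1$ iterations. At least $2\pi/(3\theta)-1$ of them have $\cos(m\theta)\ge1/2$. As $2\pi/\theta\ge256$, their lower density is at least $1/4$.

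(ii) Let $\Gamma(\lambda):=\{(Z_m,Y_m):m\in\mathbb N\}$ be the set constructed in (i). The function $\varphi$ is positively homogeneous. Hence, for $0<\lambda\le\alpha\rho/64$, any mapping whose graph contains $\rho\,\Gamma(\lambda/\rho)$ admits a trajectory with step size $\lambda$, norm at most $2\rho$, and
$$\limsup_{m\to\infty}\varphi(x_m)\ge\alpha\rho/64.$$

We choose numbers $\rho_k,\lambda^{[k]}$ and sets $\Gamma_k:=\rho_k\Gamma(\lambda^{[k]}/\rho_k)$ inductively. The sets already chosen are bounded. By (20) and the proof of Lemma 3.2, $\langle y,z-y\rangle$ has a positive lower bound on their union. We can therefore choose $\rho_k\in(0,1/k]$ so small that
$$\langle y-y',(z-z')-(y-y')\rangle\ge0$$
whenever $(z,y)\in\Gamma_1\cup\dots\cup\Gamma_{k-1}$ and $\|z'\|,\|y'\|\le2\rho_k$. We then choose $\lambda^{[k]}\in(0,\alpha\rho_k/64]$ with $\psi(\lambda^{[k]})\le\alpha\rho_k/64$.

Proposition 2.1(i) applies to $\{(0,0)\}\cup\bigcup_k\Gamma_k$. It gives a single mapping $T$ that fixes $0$ and takes values in the ball of radius $2$. As before, (A3) holds and $f^\star\le0$. The step sizes $\lambda^{[k]}$ tend to zero and have the required property. ∎

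## 5 Conclusion

Under Assumptions 3.1 and 3.2, we determined the dimension-free worst-case order of two feasibility measures for every iterate of Iiduka's parallel subgradient method. For a constant step size, his feasibility estimate extends to the upper limit, and its order is optimal for the individual mappings. For the mean mapping, the worst-case upper limit of the residual has order $\lambda\sqrt{\log(1/\lambda)}$, compared with at most order $\lambda$ for the proximal counterpart. His estimate of the objective does not extend to the upper limit at any prescribed rate, even in $\mathbb R^4$.

We have not optimized the constants. The logarithmic lower bound uses general firmly nonexpansive mappings and a dimension that grows as $\lambda\to0$. The exact order in a fixed dimension, or for special mappings such as projections, is not settled here.
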